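# The Optimal Rate of Decentralized Gradient Descent over Step-Size Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast decentralized gradient descent (DGD) can minimize a sum of smooth strongly convex functions when only its step sizes may be designed. Alternating gradient steps with increasingly long pauses is known to give accuracy $\epsilon$ in $O(\ln^2(1/\epsilon))$ rounds, while methods with extra state need $O(\ln(1/\epsilon))$. We first show that exponentially small signed steps halve the length of the pauses. We then prove a matching lower bound that allows long, negative and horizon-dependent steps. On a class of networks that includes rings, tori and hypercubes, the optimal number of rounds is $(1+o(1))\ln^2(1/\epsilon)/(2\nu r\gamma)$. Here $\gamma$ is the mixing rate, $r$ is the best rate of centralized gradient descent, and $\nu$ is 2 if negative steps are allowed and 1 otherwise. The formula holds for every condition number when steps are short, and for all but countably many when long steps are allowed. In all cases, linear convergence is impossible.

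## 1 Introduction

Decentralized gradient descent (DGD) is the basic method for training a model on data spread over a network (Nedić and Ozdaglar, 2009; Chen and Sayed, 2012; Lian et al., 2017). Each agent stores one vector, averages it with those of its neighbors, and takes a local gradient step. When the agents hold different data, their gradients do not vanish at the solution, so every step pushes them apart. Three remedies are in use: shrinking the step size, adding state variables, and inserting extra rounds of averaging.

Shrinking the step size reduces the disagreement directly. With a constant step $\alpha$, DGD converges linearly to an $O(\alpha)$ neighborhood of the solution (Yuan et al., 2016). Polynomially decaying steps remove this bias at a polynomial rate, and Jakovetić et al. (2014) prove a lower bound for such steps on smooth convex problems. These results concern particular families of schedules.

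Additional state variables let each agent cancel its own gradient at the solution. EXTRA (Shi et al., 2015) and gradient tracking (Nedić et al., 2017; Qu and Li, 2018) converge linearly in this way, at the cost of more memory. Sundararajan et al. (2019) show that time-invariant linear methods need a second state, but their argument does not cover varying steps. The black-box lower bounds of Scaman et al. (2017) are themselves linear rates, so they cannot separate DGD from these methods.

Extra averaging restores agreement before each gradient step (Chen and Ozdaglar, 2012; Jakovetić et al., 2014). The NEAR-DGD$^+$ method of Berahas et al. (2019) lets the number of averaging rounds grow linearly and reaches accuracy $\epsilon$ in $O(\ln^2(1/\epsilon))$ rounds. It can be viewed as DGD with a schedule that is mostly zero. Unusual schedules can change convergence rates substantially: long steps accelerate gradient descent (Young, 1953; Grimmer, 2024; Altschuler and Parrilo, 2025), and negative steps make gradient descent-ascent converge (Shugart and Altschuler, 2025). To our knowledge, the best rate attainable by DGD was unknown, as was whether some schedule attains a linear rate.

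This paper answers both questions, with the following contributions. 1) We give a schedule in which exponentially small signed steps cancel the disagreement left by each gradient step. It halves the pauses of NEAR-DGD$^+$ and can be combined with any centralized schedule. 2) We prove that every schedule needs $\Omega(\ln^2(1/\epsilon))$ rounds. The steps may have either sign and may be as large as $\exp(T^{1/3})/L$ for horizon $T$. The bound also applies to any estimate computed from the whole trajectory. 3) We identify the leading constant in terms of the centralized rate, which need not be known explicitly. For steps of the classical length, negative steps reduce the optimal number of rounds by a factor of exactly two asymptotically.

Section 2 states the problem and the schedule. Section 3 proves the upper bound, and Section 4 proves the lower bound. Section 5 evaluates the constants in special cases, and Section 6 concludes.

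*Notation:* For a matrix $\mathbf x$ with rows $x_1,\dots,x_n$, we write $\bar x$ for the average row and $\|\mathbf x\|^2=\frac1n\sum_i\|x_i\|^2$. The all-ones vector is $\mathbf 1$, and $1_S$ is the indicator of a set $S$. The class $\mathcal F_{\mu,L}$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient, in any finite dimension, and $\kappa=L/\mu$. Intervals of times, such as $[k,l)$, contain only integers. The constant $C$ may change from line to line.

## 2 Problem Formulation and Algorithm

### 2.1 Problem Formulation

A network of $n$ agents seeks the minimizer $x^*$ of $f=\frac1n\sum_i f_i$. Starting from $\mathbf x^0=\mathbf 1x^0$, DGD performs
$$\mathbf x^{k+1}=W\mathbf x^k-\alpha_kV\nabla F(\mathbf x^k),\qquad k=0,\dots,T-1,\tag{1}$$
where $\nabla F(\mathbf x)$ has rows $\nabla f_i(x_i)$. We treat both the standard form $V=I$ and the adapt-then-combine form $V=W$. An *instance* consists of the functions $f_i$ and the point $x^0$.

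**Assumption 1.** Each $f_i$ belongs to $\mathcal F_{\mu,L}$, where $0<\mu<L$. Moreover, $\|x^0-x^*\|\le1$ and $\|\nabla f_i(x^*)\|\le L$ for all $i$.

**Assumption 2.** The matrix $W$ is symmetric and doubly stochastic, and its spectral norm on $\mathbf 1^\perp$ is $\rho\in(0,1)$. We set $\gamma=\ln(1/\rho)$.

**Assumption 3.** The steps are deterministic and do not depend on the instance. They lie in a fixed interval $\mathcal A\supseteq[0,1/L]$ and satisfy $L|\alpha_k|\le\exp(T^{1/3})$. We set $\nu=2$ if $\mathcal A$ contains a negative number, and $\nu=1$ otherwise.

The schedule may depend on $T$, $W$, $\mu$ and $L$. If $\mathcal A$ is bounded, the growth condition is automatic for large $T$. The lower bound needs one more assumption.

**Assumption 4.** There is a vector $v$ with no zero entry such that $Wv=\rho v$. We scale it so that $\max_i|v_i|=1$.

This holds whenever $W$ is positive semidefinite and invariant under a transitive group of permutations of the agents. Indeed, no coordinate then vanishes on the whole eigenspace of $\rho$, so a generic vector in that eigenspace will do. Lazy uniform weights on rings, tori and hypercubes are examples.

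The quantity of interest is
$$E_T=\inf_{\text{schedules}}\ \sup_{\text{instances}}\ \|\mathbf x^T-\mathbf 1x^*\|.$$
By rescaling the functions and the steps, we assume in the proofs that $\mu+L=2$. Thus $\mu<1<L<2$.

### 2.2 Disagreement Created by a Gradient Step

Consider the scalar instance $f_i(x)=\frac12(x-v_i)^2$ with $x^0=0$. Since $v\perp\mathbf 1$, its minimizer is $0$. The iterates are $x_i^k=v_ie^k$, where the scalar sequence $e^k$ satisfies
$$e^{k+1}=(\rho-\beta_k)e^k+\beta_k,\qquad e^0=0.\tag{2}$$
Here $\beta_k=\alpha_k$ if $V=I$, and $\beta_k=\rho\alpha_k$ if $V=W$.

A step of constant size therefore creates a disagreement of constant size, even at the solution. Reducing it to $s$ by averaging takes about $\ln(1/s)/\gamma$ rounds. However, once the disagreement is of order $\sqrt s$, a negative step of order $\sqrt s$ cancels its leading term. The remainder $\beta_ke^k$ in (2) is already of order $s$.

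### 2.3 A Schedule with Vanishing Corrections

If $\nu=2$, let $q$ be the number of distinct eigenvalues of $W$ on $\mathbf 1^\perp$. Given $t$, choose $b_1,\dots,b_q$ so that
$$\pi(w)=w^{t+q}+\sum_{j=1}^qb_jw^{q-j}$$
vanishes at these eigenvalues. This is a Vandermonde system whose matrix does not depend on $t$, so $|b_j|\le C\rho^t$. Annihilating polynomials of this kind are used in finite-time consensus (Sundaram and Hadjicostis, 2007). If $\nu=1$, set $q=0$ and $\pi(w)=w^t$.

A *stage* with step $\alpha$ and pause $t$ is the sequence of step sizes
$$\alpha,\ \underbrace{0,\dots,0}_{t},\ \alpha b_1,\dots,\alpha b_q.$$
Fix steps $\hat\alpha_1,\dots,\hat\alpha_K\in\mathcal A$, a target rate $\tilde r>0$ and an integer $t_0$. In cycle $m=0,1,\dots$, the proposed schedule runs $K$ stages, with steps $\hat\alpha_1,\dots,\hat\alpha_K$ and the common pause
$$t_m=t_0+\lceil\tilde rKm/(\nu\gamma)\rceil.\tag{3}$$
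It completes as many cycles as fit into $T$ rounds and sets the remaining steps to zero.

## 3 Convergence Analysis

### 3.1 Basic Definitions and Lemmas

**Definition 1.** For centralized gradient descent $y^{k+1}=y^k-\alpha_k\nabla\psi(y^k)$, let
$$G_K=\inf_{\alpha\in\mathcal A^K}\ \sup_{\psi,\,y^0\ne0}\frac{\|y^K\|}{\|y^0\|},\qquad r=\lim_{K\to\infty}\frac1K\ln\frac1{G_K},$$
where $\psi$ ranges over the functions in $\mathcal F_{\mu,L}$ with minimizer $0$. Define $r_\eta$ in the same way for $\mathcal F_{\mu+\eta,L-\eta}$, and let $\bar r=\lim_{\eta\downarrow0}r_\eta$.

**Lemma 1.** *These limits exist, $G_K\ge\exp(-rK)$ for all $K$, and*
$$0<r\le\bar r\le\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

**Proof.** Concatenating schedules gives $G_{K+K'}\le G_KG_{K'}$. By Fekete's lemma, $r$ exists and equals $\sup_K\frac1K\ln(1/G_K)$. The constant step $1/L$ shows that $r>0$. Since $r_\eta\ge r$ is nondecreasing in $\eta$, the limit $\bar r$ exists.

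By Chebyshev's theorem, a polynomial $p$ of degree at most $K$ with $p(0)=1$ satisfies $\max_{[\mu,L]}|p|\ge\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^K$. Applying this to the scalar quadratics in $\mathcal F_{\mu+\eta,L-\eta}$ and letting $\eta\downarrow0$ gives the last inequality. ∎

In the rest of this section we translate the instance so that $x^*=0$.

**Lemma 2.** *Suppose that a stage with step $\alpha$ and pause $t$ takes $\mathbf x$ to $\mathbf x^+$. Then there is a point $\bar u$ such that*
$$\|\bar u-\bar x+\alpha\nabla f(\bar x)\|\le C\|\mathbf x-\mathbf 1\bar x\|,\qquad\|\mathbf x^+-\mathbf 1\bar u\|\le C(\rho^t\|\mathbf x\|+\rho^{\nu t}),$$
*where $C$ depends only on $W$ and $\alpha$.*

**Proof.** Write $\nabla F(\mathbf x)=\mathbf c+R(\mathbf x)$ with $\mathbf c=\nabla F(\mathbf 0)$. Then $\bar c=0$, $\|\mathbf c\|\le2$ and $\|R(\mathbf x)\|\le2\|\mathbf x\|$. Let $\mathbf u=W\mathbf x-\alpha VR(\mathbf x)$, so that $\|\mathbf u\|\le C\|\mathbf x\|$. Its average is $\bar u=\bar x-\frac\alpha n\sum_i\nabla f_i(x_i)$, which gives the first bound.

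After the pause, the state is $W^t\mathbf u-\alpha W^tV\mathbf c$. Its norm is at most $C(\|\mathbf x\|+\rho^t)$. Since $|b_j|\le C\rho^t$, the same bound holds for the states $\mathbf z_1,\dots,\mathbf z_q$ at which the corrections are applied. Unrolling (1) gives
$$\mathbf x^+=W^{t+q}\mathbf u-\alpha\pi(W)V\mathbf c-\alpha\sum_{j=1}^qb_jW^{q-j}VR(\mathbf z_j).$$
The first term is within $C\rho^t\|\mathbf x\|$ of $\mathbf 1\bar u$. The second is zero if $\nu=2$, and has norm at most $C\rho^t$ if $\nu=1$. The sum has norm at most $C\rho^t(\|\mathbf x\|+\rho^t)$. ∎

### 3.2 Convergence Results

**Theorem 1.** *Under Assumptions 1–3,*
$$\liminf_{T\to\infty}\frac{\ln(1/E_T)}{\sqrt T}\ge\sqrt{2\nu r\gamma}.$$

**Proof.** Fix $0<\tilde r<r$. Choose $\hat\alpha_1,\dots,\hat\alpha_K$ whose centralized worst-case contraction factor $G$ is less than $\exp(-\tilde rK)$. Put $s_m=\exp(-\tilde rKm)$ and $\tau=\rho^{t_0}$. By (3), $\rho^{t_m}\le\tau$ and $\rho^{\nu t_m}\le\tau s_m$. We claim that cycle $m$ starts with
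$$\|\bar x\|\le s_m,\qquad\|\mathbf x-\mathbf 1\bar x\|\le\sqrt\tau\,s_m.$$

This holds for $m=0$. Assume it for $m$, and apply Lemma 2 to the $K$ stages in turn. Each stage ends with norm at most $Cs_m$ and disagreement at most $C\tau s_m$. Each changes $\bar x$ by a gradient step on $f$, up to an error of $C\sqrt\tau s_m$. Gradient steps are Lipschitz maps, so the cycle ends with $\|\bar x\|\le(G+C\sqrt\tau)s_m$.

Here $C$ does not depend on $m$ or $t_0$. Choose $t_0$ so large that $G+C\sqrt\tau\le\exp(-\tilde rK)$ and all corrections lie in $\mathcal A$. Both parts of the claim then hold for $m+1$.

The first $M$ cycles take $\tilde rK^2M^2/(2\nu\gamma)+O(M)$ rounds and end with $\|\mathbf x\|\le2s_M$. Zero steps do not increase $\|\mathbf x\|$. The steps are bounded independently of $T$, so Assumption 3 holds for large $T$. Hence $\ln(1/E_T)\ge\sqrt{2\nu\tilde r\gamma T}-O(1)$. Let $\tilde r\uparrow r$. ∎

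## 4 Lower Bound Analysis

We start from the instance of Section 2.2 and append blocks of coordinates, until no iterate is close to the minimizer. A new block can be held away from the minimizer for as long as the existing coordinates stay away from it. Section 4.2 shows that, at negligible cost, it suffices to consider steps separated by long pauses. Section 4.3 shows that these steps reduce the error no faster than in the centralized problem. The construction is related to the resisting oracles of Nemirovski and Yudin (1983), and it links coordinates by smooth gates as in Carmon et al. (2020).

Fix $\varepsilon>0$ and $\eta\in(0,1-\mu)$, and write
$$\mathcal F'=\mathcal F_{\mu+\eta,L-\eta},\qquad r'=r_\eta,\qquad\xi=\exp(-T^{2/5}),\qquad N=\lceil\ln^4T\rceil.$$
Fix a schedule and set $\alpha_T=0$. Throughout, $T$ is sufficiently large. This threshold, all constants and all $o(\cdot)$ terms are independent of the schedule and the dimension.

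### 4.1 Basic Definitions and Lemmas

**Definition 2.** A time $k\in\{0,\dots,T\}$ is *active* if $|\alpha_k|\ge\xi$. A time $k<T$ is a *boundary* of a set $S$ of times if exactly one of $k,k+1$ belongs to $S$. The set $S$ is *aligned* if $|\alpha_k|\ge T^{-2}$ at all its boundaries. It is *$\delta$-separated* in an instance if
$$\|x_i^k\|\ge\delta\quad\text{and}\quad\|x_i^k-x_i^l\|\ge\delta\qquad\text{for all }i,\ k\in S,\ l\notin S.$$
The first inequality is required even when $S$ contains all times.

Unions, intersections and differences preserve both alignment and $\delta$-separation. Appending coordinates preserves separation if the old coordinates of the iterates are unchanged. We always take $\delta\le1$.

Fix a smooth function $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. For a vector $a$, let
$$\sigma(y)=\langle a,y\rangle\,\zeta\big(\|y\|^2/(4\delta^2)\big).$$
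Then $\nabla\sigma(y)=a$ for $\|y\|\le\delta$. Everywhere, $|\sigma|\le2\delta\|a\|$, $\|\nabla\sigma\|\le C\|a\|$ and $\|\nabla^2\sigma\|\le C\|a\|/\delta$.

**Lemma 3.** *Let $S$ be $\delta$-separated, let $\psi\in\mathcal F'$ have minimizer $0$, let $\|a\|\le\delta T^{-7}$, and let $c\in\{\mathbf 1,v\}$. One can append coordinates, without changing the old coordinates of the iterates, so that agent $i$ holds $c_iy^k$ in them, where*
$$y^{k+1}=\begin{cases}y^k-\alpha_k\big(\nabla\psi(y^k)-1_S(k)\nabla\sigma(y^k)\big),&c=\mathbf 1,\\ \rho y^k-\beta_k\big(\nabla\psi(y^k)-1_S(k)\nabla\sigma(y^k)\big),&c=v.\end{cases}\tag{4}$$
*Suppose this is done at most $T^4$ times, always with $\|y^0\|\le T^{-7}$, and with $y^0=0$ if $c=v$. Then Assumption 1 holds with $x^*=0$.*

**Proof.** Define
$$\chi_i(x)=1-\prod_{k\in S}\Big(1-\zeta\big(\|x-x_i^k\|^2/\delta^2\big)\Big),$$
$$f_i^+(x,y)=f_i(x)+c_i^2\psi(y/c_i)-c_i^2\chi_i(x)\sigma(y/c_i).$$
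By separation, $\chi_i$ equals $1_S(k)$ near each $x_i^k$ and vanishes near $0$. Hence the old coordinates are unchanged, (4) holds, and $\nabla f_i^+(0,0)=(\nabla f_i(0),0)$.

We have $\|\nabla\chi_i\|\le CT/\delta$ and $\|\nabla^2\chi_i\|\le CT^2/\delta^2$. The last term of $f_i^+$ therefore has Hessian norm at most $CT^2\|a\|/\delta\le CT^{-5}$. After $T^4$ extensions, each local function is a member of $\mathcal F'$ plus a function with Hessian norm at most $C/T\le\eta$. It thus belongs to $\mathcal F_{\mu,L}$. Finally, $\|x^0\|\le1$ and $\|\nabla f_i(0)\|=|v_i|\le L$. ∎

We call $y$ a *block forced on $S$*. Unless stated otherwise, $c=\mathbf 1$, $y^0=0$ and $\psi(y)=y^2/2$ on $\mathbb R$.

**Lemma 4.** *For a block $y$, or for the sequence $y=e$ of (2), and for $\theta\in(0,1]$, there is a $\theta T^{-2}$-separated set $\Lambda(y,\theta)$ with*
$$\{k:\|y^k\|\ge\theta\}\subseteq\Lambda(y,\theta)\subseteq\{k:\|y^k\|>\theta/2\}.$$
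*If $y$ has $c=\mathbf 1$ and is forced on $S$, then each boundary $k$ of $\Lambda(y,\theta)$ satisfies $|\alpha_k|\ge T^{-2}\min\{1,\theta/\|a\|\}$. If also $k\notin S$, then $|\alpha_k|\ge T^{-2}$.*

**Proof.** Some open interval of length $\theta/(4T)$ in $(\theta/2,\theta)$ contains none of the $T+1$ values $\|y^k\|$. Let $\Lambda$ consist of the times whose values lie above this interval. It is $\theta T^{-2}$-separated because $\min_i|v_i|$ is a positive constant.

At a boundary $k$, the distance $\|y^{k+1}-y^k\|$ is at least $\theta/(4T)$ and at least $\|y^k\|-\theta$. Thus, for $c=\mathbf 1$,
$$\frac{\theta+\|y^k\|}{9T}\le\|y^{k+1}-y^k\|\le|\alpha_k|\big(2\|y^k\|+C\|a\|1_S(k)\big).$$
Both bounds follow. ∎

**Lemma 5.** *If $D\supseteq[0,t)$ is $\delta$-separated, then appending one block gives an aligned, $\delta T^{-9}$-separated set containing every time $k\le t$.*

**Proof.** Append a block forced on $D$ with $y^0=a=\delta T^{-7}$. By (4), $y^k=a$ for all $k\le t$, whatever the step sizes. Take $\Lambda(y,a)$. ∎

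### 4.2 Steps Taken in Quick Succession

For $\lambda\ge\varepsilon\sqrt T$, put $s=\exp(-\lambda)$ and $t_\lambda=(\lambda/\nu-2T^{2/5})/\gamma$. Note that $s$ is smaller than any fixed power of $\xi$.

**Lemma 6.** *After appending two blocks, there is an $sT^{-2}$-separated set $P$ such that consecutive active times $j<k$ that both lie outside $P$ satisfy $k-j\ge t_\lambda$.*

**Proof.** Let $\theta=\sqrt s$. Split $\Lambda(e,\theta)$ into $S_+$ and $S_-$ according to the sign of $e^k$. Both parts are $\theta T^{-2}$-separated. Append blocks $g_\pm$ forced on $S_\pm$, with $c=v$ and $a=\theta T^{-9}$. Set
$$P=\Lambda(e,s)\cup\Lambda(g_+,s)\cup\Lambda(g_-,s).$$

At times $j$ and $k$, all three sequences have modulus less than $s$. Since $|\beta_j|\ge\rho\xi$, equation (2) gives $|e^{j+1}|\ge|\beta_j|/2$, and $e^{j+1}$ has the sign of $\beta_j$. For $j<l<k$ we have $|\beta_l|<\xi$, so
$$0<\rho-\beta_l\le1,\qquad\prod_{j<l<k}(\rho-\beta_l)\ge\tfrac12\rho^{k-j-1}.$$
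If $\nu=1$, then all $\beta_l\ge0$, and (2) gives $s>e^k\ge\xi\rho^{k-j}/4$. This proves the claim in that case.

For $\nu=2$, we use a discrete form of Tanaka's formula. Since $j\notin S_\pm$, we have $|g_\pm^{j+1}|\le(1+|\beta_j|)s$. Each later step before $k$ increases $|g_\pm|$ by at most $C\xi a$. By Assumption 3, both blocks therefore remain in $[-a,a]$, where $\sigma'=a$.

Put $g=g_+-g_-$ and $\varsigma_l=1_{S_+}(l)-1_{S_-}(l)$. For $j<l<k$,
$$g^{l+1}/a=(\rho-\beta_l)g^l/a+\varsigma_l\beta_l,$$
$$|e^{l+1}|\ge\varsigma_le^{l+1}\ge(\rho-\beta_l)(|e^l|-\theta)+\varsigma_l\beta_l.$$
Hence $z^l=|e^l|-g^l/a$ satisfies $z^{l+1}\ge(\rho-\beta_l)z^l-\theta$. Also,
$$z^{j+1}\ge|\beta_j|/2-2(1+|\beta_j|)s/a\ge\rho\xi/4.$$
It follows that
$$\xi\rho^{k-j}/8-T\theta\le z^k\le s+2s/a.$$
Thus $\rho^{k-j}\le\sqrt s/\xi^2$, which is the claim. ∎

The next lemma shows that a sequence of gradient steps cannot undo itself for all curvatures at once.

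**Lemma 7.** *There is a set $H\subset[1,1+T^{-1/2}]$ of three numbers with the following property. If $|\alpha_j|\ge\xi^2$ for some $j\in[k,l)$, then $p(h)=\prod_{j=k}^{l-1}(1-\alpha_jh)$ satisfies*
$$|1-p(h)|\ge\xi^5\max\{1,|p(h)|\}$$
*for some $h\in H$.*

**Proof.** There are at most $T$ numbers $1/\alpha_j$. Choose a closed interval of length $2T^{-2}$ in $[1,1+T^{-1/2}]$ that avoids them, and let $H$ consist of its endpoints and midpoint. On this interval, $\varphi=\ln|p|$ satisfies
$$\varphi''(h)=-\sum_{j=k}^{l-1}\frac{\alpha_j^2}{(1-\alpha_jh)^2}\le-\frac{\xi^4}4.$$
Taking the second difference over $H$ shows that $|\varphi(h)|\ge\xi^4T^{-4}/16$ for some $h\in H$. Now use $|1-p|\ge(1-\exp(-|\varphi|))\max\{1,|p|\}$. ∎

**Lemma 8.** *After appending $O(T)$ blocks, there is an $\exp(-\lambda-o(\sqrt T))$-separated set $B$ such that:*

*(a) every interval $I$ disjoint from $B$ contains at most $2+|I|/t_\lambda$ active times;*

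*(b) the complement of $B$ has at most $T^{9/20}$ maximal intervals.*

**Proof.** Append a block $y$ forced on the set $P$ of Lemma 6, with $a=sT^{-9}$. Let $B_0=\Lambda(y,\xi a/3)$. This set is $\xi^2s$-separated, and $|\alpha_k|\ge\xi^2$ at its boundaries.

If $k$ is active and $k,k+1\notin B_0$, then $k\notin P$. Otherwise we would have $|y^{k+1}-y^k|=|\alpha_k||a-y^k|>2\xi a/3$, which is impossible. By Lemma 6, every $B\supseteq B_0$ therefore satisfies (a).

To obtain (b), cut the time axis between $k$ and $k+1$ whenever $k$ is active or a boundary of $B_0$. Call the resulting intervals *cells*. Every cut has $|\alpha_k|\ge\xi^2$, and only the last time of a cell can be active. Starting from $B=B_0$, we enlarge $B$ while keeping it a union of cells.

Suppose that $B$ is $\delta$-separated and that its complement has $R$ maximal intervals. For each $h\in H$, append a block $u_h$ forced on $B$, with
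$$a=\delta T^{-7},\qquad\psi(u)=\tfrac h2u^2-au+\sigma(u).$$
This $\psi$ belongs to $\mathcal F'$ and has minimizer $0$. At times in $B$, the update is exactly $u\mapsto u-\alpha_j(hu-a)$. At other times, $|u_h^{j+1}-u_h^j|\le2|\alpha_j||u_h^j|$.

Let $[k,l)$ be one of the $R-1$ maximal intervals of $B$ that lie between two intervals of the complement. Since $|\alpha_{l-1}|\ge\xi^2$, Lemma 7 applies to it. The identity
$$u_h^l-p(h)u_h^k=(1-p(h))a/h$$
gives $\max\{|u_h^k|,|u_h^l|\}\ge\xi^5a/4$ for some $h\in H$. On the cell starting at $l$, we have $|u_h|\ge|u_h^l|/2$. On the cell ending at $k-1$, Assumption 3 gives $|u_h|\ge|u_h^k|\exp(-T^{1/3})/6$. Hence $|u_h|\ge\xi^6a$ throughout one of these two cells.

Replace $B$ by $B\cup\bigcup_{h\in H}\Lambda(u_h,\xi^6a)$, which is $\xi^7\delta$-separated. Every new boundary lies outside the old $B$, so it is active by Lemma 4. The new set is therefore a union of cells. At least $(R-1)/2$ cells have been added, since each cell is adjacent to at most two intervals $[k,l)$.

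Before this operation, at most $3R+(T+1)/t_\lambda=3R+O(\sqrt T)$ cells lay outside $B$, by (a). While $R>T^{9/20}$, each operation thus adds a fraction $\Omega(T^{-1/20})$ of those cells to $B$. Property (b) holds after $O(T^{1/20}\ln T)$ operations. In total they increase $\ln(1/\delta)$ by $O(T^{9/20}\ln T)=o(\sqrt T)$. ∎

### 4.3 Steps Separated by Pauses

Call an interval $[t,t')$ a *window* if it contains at most $N$ active times. By Assumption 3, every window satisfies
$$T\xi\prod_{l\in[t,t')}(1+2|\alpha_l|)\le2T\xi\big(3\exp(T^{1/3})\big)^N\le\sqrt\xi.\tag{5}$$
The next lemma starts a worst-case centralized trajectory at a prescribed time.

**Lemma 9.** *Let $[t,t')$ be a window. Let $S$ be $\delta$-separated, with no time before $t$ and at most $\sqrt N$ active times in the window. Let $j<k$ lie in the window, with $|\alpha_j|\ge T^{-2}$ and $S\cap[j,k)=\{j\}$. After appending $O(\sqrt N)$ blocks, there is a block $y$ with $c=\mathbf 1$, forced on a subset of $S$, such that*
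$$\|y^k\|\ge\delta\exp(-r'N)\,T^{-O(\sqrt N)}.$$

**Proof.** Apply Lemma 1, for the class $\mathcal F'$, to the active steps among $\alpha_{j+1},\dots,\alpha_{k-1}$. It gives a function $\psi\in\mathcal F'$ with minimizer $0$ and a point $\hat y\ne0$ from which these steps end at norm at least $\frac12\exp(-r'N)\|\hat y\|$.

Insert the inactive steps one at a time. By (5), the endpoint moves by at most $2\sqrt\xi\|\hat y\|$ in total, so its norm remains at least $\frac14\exp(-r'N)\|\hat y\|$. Put $a_0=\delta T^{-7}$. By rescaling $\psi$ and $\hat y$, we may assume that $\|\hat y\|=a_0T^{-3}$.

For $\|a\|\le a_0$, let $y^l(a)$ be the solution of (4) with this $\psi$, the set $S$ and $y^0=0$. It depends continuously on $a$. There are two cases.

*Case 1: $\|y^j(a)\|\le a_0T^{-3}$ for every such $a$.* The continuous map
$$a\mapsto\frac{\hat y-y^j(a)}{\alpha_j}+\nabla\psi(y^j(a))$$
takes values of norm at most $2a_0T^{-1}+2a_0T^{-3}\le a_0$. By Brouwer's theorem, it has a fixed point $a$. For this $a$, equation (4) gives $y^{j+1}=\hat y$. The block is not forced again before time $k$, so $\|y^k\|\ge\frac14\delta T^{-10}\exp(-r'N)$. Append this block and stop.

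*Case 2: $\|y^j(a)\|>a_0T^{-3}$ for some such $a$.* Append that block, and let $S'=S\cap\Lambda(y,a_0T^{-3})$. This set contains $j$ and is $\delta T^{-12}$-separated.

Let $l\le j$ be the first active time of $S$. We have $y^t=0$, and the block is forced only at inactive times before $l$. By (5), $\|y^l\|\le C\sqrt\xi\,a_0<a_0T^{-3}/2$, so $l\notin S'$. Repeat the argument with $S'$ and $\delta T^{-12}$.

Each occurrence of Case 2 removes an active time of the window from $S$. Case 1 is therefore reached after at most $\sqrt N$ repetitions. ∎

**Lemma 10.** *Let $D\supseteq[0,t)$ be aligned and $\delta$-separated, and let $[t,t')$ be a window. After appending $O(TN)$ blocks, there is an aligned set containing $[0,t')$ that is $\delta\exp(-(r'+o(1))N)$-separated.*

**Proof.** If $D$ contains the window, there is nothing to prove. Otherwise let $t_1$ be the first time outside $D$. Lemma 5 gives an aligned set $D_1$ containing $t_1$. Then $S=D_1\setminus D$ is aligned and $\delta T^{-9}$-separated, and its first time is $t_1$.

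If $S$ contains more than $\sqrt N$ active times of the window, replace $D$ by $D\cup S$ and start again. This happens at most $\sqrt N$ times. At the cost of a factor $T^{-O(\sqrt N)}$ in the separation, we may thus assume that $S$ contains at most $\sqrt N$ of them.

Consider any time $k$ in the window outside $D\cup S$. Since $k>t_1$, there is a last time $j<k$ in $S$. It is a boundary of $S$, so $|\alpha_j|\ge T^{-2}$. Lemma 9 gives a block $y_{(k)}$ whose norm at time $k$ is at least $\theta=\delta\exp(-r'N)T^{-O(\sqrt N)}$. The set
$$D\cup S\cup\bigcup_k\Lambda(y_{(k)},\theta)$$
contains $[0,t')$. It is aligned by Lemma 4, because none of the blocks $y_{(k)}$ is forced outside $D\cup S$. It has the required separation because $\sqrt N\ln T=o(N)$. ∎

### 4.4 Lower Bound Results

**Theorem 2.** *Let Assumptions 1–4 hold, and let $c_0>\sqrt{2\nu\bar r\gamma}$. For all large $T$ and every schedule, there are two instances that have the same iterates $\mathbf x^0,\dots,\mathbf x^T$ and the same gradients at these iterates, but whose minimizers are at least $2\exp(-c_0\sqrt T)$ apart. In particular,*
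$$\limsup_{T\to\infty}\frac{\ln(1/E_T)}{\sqrt T}\le\sqrt{2\nu\bar r\gamma}.$$

**Proof.** Choose $\eta$ and $\varepsilon$ so that $\sqrt{2\nu r'\gamma}+2\varepsilon<c_0$. Let $J=\lceil\sqrt{2\nu r'\gamma}/\varepsilon\rceil$ and $\lambda_m=m\varepsilon\sqrt T$. Divide $\{0,\dots,T\}$ into consecutive, possibly empty intervals $I_1,\dots,I_J$ with
$$|I_m|\le\lceil m\varepsilon^2T/(\nu r'\gamma)\rceil.$$
This is possible because the right-hand sides sum to more than $T$.

We show by induction on $m\le J+1$ that $I_1\cup\dots\cup I_{m-1}$ is contained in an aligned, $\exp(-\lambda_m-o(\sqrt T))$-separated set $D$. For $m=1$, take the empty set.

Given $D$, construct $B$ by Lemma 8 with $\lambda=\lambda_m$. Both sets are $\delta$-separated with $\ln(1/\delta)\le\lambda_m+o(\sqrt T)$. The set $I_m\cap B$ consists of at most $T^{9/20}+1$ intervals. By Lemma 8, the rest of $I_m$ splits into at most
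$$2T^{9/20}+\frac{|I_m|}{Nt_{\lambda_m}}\le(1+o(1))\frac{\varepsilon\sqrt T}{r'N}$$
windows.

Extend $D$ across these pieces from left to right. For a piece inside $B$, apply Lemma 5 to $D\cup B$, which increases $\ln(1/\delta)$ by $9\ln T$. For a window, apply Lemma 10, which increases it by $(r'+o(1))N$. The total increase is at most $\varepsilon\sqrt T+o(\sqrt T)$. This completes the induction.

Since $J$ is a constant, the set of all times is now $\delta$-separated with
$$\ln(1/\delta)\le\big(\sqrt{2\nu r'\gamma}+2\varepsilon+o(1)\big)\sqrt T.$$
Append a last block, forced at all times, with $y^0=a=\delta T^{-7}$. We have used $O(T^2N)$ blocks in total, so Lemma 3 guarantees Assumption 1.

In the last coordinate, every iterate equals $a$, every observed gradient is zero, and the minimizer is $0$. Reflecting this coordinate about $a$ gives a second instance with the same iterates and gradients, whose minimizer has last coordinate $2a$. Finally, $a\ge\exp(-c_0\sqrt T)$ for large $T$. ∎

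The two trajectories coincide, so averaging, extrapolating or selecting iterates cannot improve on this bound.

## 5 Special Cases

Let $T(\epsilon)$ be the least $T$ with $E_T\le\epsilon$. Instances with identical local functions show that $E_T\ge G_T>0$, so $T(\epsilon)\to\infty$ as $\epsilon\to0$.

**Corollary 1.** *Under Assumptions 1–4, as $\epsilon\to0$,*
$$\frac{1-o(1)}{2\nu\bar r\gamma}\le\frac{T(\epsilon)}{\ln^2(1/\epsilon)}\le\frac{1+o(1)}{2\nu r\gamma}.$$

*(a) If $\mathcal A=[0,\frac2{L+\mu}]$ or $\mathcal A=[-\frac2{L+\mu},\frac2{L+\mu}]$, then $r=\bar r=\ln\frac{\kappa+1}{\kappa-1}$ for every $\kappa>1$.*

*(b) If $\mathcal A=[0,\infty)$ or $\mathcal A=\mathbb R$, then $r=\bar r$ for all but countably many $\kappa>1$.*

**Proof.** The inequalities restate Theorems 1 and 2. In (a), the constant step $2/(L+\mu)$ contracts by the factor $(L-\mu-2\eta)/(L+\mu)$ on $\mathcal F_{\mu+\eta,L-\eta}$. No step in $\mathcal A$ does better on $\psi(y)=(\mu+\eta)y^2/2$. In (b), rescaling shows that $r$ depends only on $\kappa$. It is nonincreasing in $\kappa$, and $\bar r$ is its left limit. A monotone function has at most countably many discontinuities. ∎

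The silver schedule of Altschuler and Parrilo (2025) uses positive steps and reduces the distance to the minimizer by a factor $\epsilon$ in $O(\kappa^{\log_{1+\sqrt2}2}\ln(1/\epsilon))$ iterations. Together with Lemma 1, this places the coefficient of $\gamma^{-1}\ln^2(1/\epsilon)$ in case (b) between the orders $\kappa^{1/2}$ and $\kappa^{0.787}$ for large $\kappa$. Any improvement in either centralized bound carries over to DGD.

For an explicit example, take
$$W=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad\mu=\frac12,\qquad L=\frac32.$$
In case (a), $r=\gamma=\ln2$. With steps in $[0,1]$, the optimal error is $2^{-(1+o(1))\sqrt{2T}}$. With steps in $[-1,1]$, it is $2^{-(2+o(1))\sqrt T}$, and the stages of Section 2.3 are $1,0,\dots,0,-2^{-t-1}$ with $t$ zeros.

## 6 Conclusions

We have shown that the best error attainable by designing the step sizes of DGD is $\exp(-\Theta(\sqrt T))$, and we have expressed the constant in the exponent through the mixing rate and the centralized rate. Growing pauses are asymptotically optimal among nonnegative schedules, and signed corrections halve their length. No choice of steps matches the linear rate of gradient tracking.

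The results are asymptotic for a fixed network, and the dimension of the hard instances grows with $T$. The corrections use the spectrum of $W$. The lower bound does not cover random or data-dependent steps, steps larger than $\exp(T^{1/3})/L$, or networks violating Assumption 4. It also remains to decide whether $r=\bar r$ for every condition number when long steps are allowed.
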